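# Beyond the Silver Rate: Random and Adaptive Step Sizes for Gradient Descent on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is the basic training algorithm of machine learning, and well-chosen step sizes accelerate it without momentum. The best known dimension-free rate of this kind on smooth convex functions is the silver rate $n^{-\log_2(1+\sqrt2)}=n^{-1.2715\ldots}$, achieved by a schedule fixed in advance. It has remained open whether random or adaptive step sizes can do better. We show that both can. We (i) construct a random schedule, drawn independently of the objective, with expected last-iterate error $O(n^{-1.273})$; (ii) derandomize it into a rule that reads only function values and gradient norms and has the same rate in the worst case; and (iii) prove that every deterministic first-order rule for choosing nonnegative steps has worst-case error $\Omega(n^{-1.702})$. The optimal exponent for deterministic adaptive step sizes therefore lies strictly between the silver exponent and Nesterov's exponent $2$.

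## 1 Introduction

Consider gradient descent
$$x_{k+1}=x_k-\frac{\alpha_k}{L}\nabla f(x_k),\qquad \alpha_k\ge0, \tag{1}$$
on a convex $L$-smooth function. Constant steps give error $O(1/n)$, and occasional long steps improve this to $O(n^{-p_{\rm sil}})$, where $p_{\rm sil}=\log_2(1+\sqrt2)<1.2716$ [1]. Random steps give full acceleration, in an almost-sure asymptotic sense, when the objective is separable and strongly convex. For general convex objectives, Altschuler and Parrilo list as unknown whether randomness helps [2, Table 1]. The same question arises for steps that adapt to the observed trajectory.

**Contributions.**

- **Randomness improves the exponent.** An explicit random schedule achieves $O(n^{-1.273})$ on every smooth convex function, in every dimension.
- **Adaptivity improves the exponent.** Replacing each coin by a comparison of two observed numbers gives the same rate deterministically.
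- **Deterministic adaptivity cannot replace momentum.** No deterministic first-order rule with nonnegative steps achieves an exponent above $1.702$.

The gain in the exponent is small. Its significance is that the silver exponent is not the limit of acceleration by step sizes.

## 2 Related Work

### 2.1 Predetermined schedules

The silver schedule is due to Altschuler and Parrilo [1]. Grimmer, Shu and Wang [3] and Zhang and Jiang [4] developed rules for concatenating schedules, which improve the constants and keep the exponent.

Several preprints from 2026 give lower bounds for deterministic predetermined schedules. Ma and Chen [5] ruled out the exponent $2$, and Jung, Cho and Yun [6] strengthened the bound. Ye and Liu [7] obtained $n^{-p_{\rm sil}-o(1)}$. These constructions choose the objective after seeing the whole schedule.

### 2.2 Random steps and relaxations

Raydan and Svaiter [8] observed that randomly relaxing exact line search speeds it up on quadratics. Random inverse steps from the arcsine law accelerate quadratic [9] and separable [2] problems. Combettes and Madariaga [10] prove convergence of Fejér-type iterations with independent random relaxations $\lambda$ that may exceed $2$, provided $E[\lambda(2-\lambda)]\ge0$.

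### 2.3 Adaptive steps

Standard adaptive rules include those of Polyak [11], Barzilai and Borwein [12], and Malitsky and Mishchenko [13]. Their known guarantees on general smooth convex functions do not improve on the order $1/n$. See [14] for a recent analysis of the Polyak step.

### 2.4 Position of our results

Theorems 3.1 and 3.2 exceed the exponent of [1, 3, 4]. Combined with [7], they separate random and adaptive steps from deterministic predetermined ones by a polynomial factor. None of our proofs depends on [7].

The deterministic tools in Section 4.1 are a pathwise form of the concatenation arguments in [3, 4]. The new ingredient is Proposition 4.4. Our derandomization is the method of pessimistic estimators [15].

The lower bound uses a chain of one-sided Huber functions, as in [6], and the resisting-oracle principle [16]. We run a continuum of randomized chains in parallel, which removes the need to know future steps.

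## 3 Main Results

The notation and standing assumptions are collected in Appendix A. Throughout,
$$\gamma=\frac1{1.273}<0.7856 .$$

A *block* is a finite sequence of positive steps whose last entry is $1$. Its *mass* is the sum of its entries. For $a\ge0$, the *join* $w\oplus_a w'$ is the concatenation of $w$ and $w'$, with the last entry of $w$ raised from $1$ to $1+a$.

### 3.1 A Random Schedule

> **Algorithm 1.** $\mathrm{Random}(b)$, for real $b\ge1$.
>
> 1. If $b<55$, return the *base block*: $\lceil b-1\rceil$ equal steps with sum $b-1$, followed by the step $1$.
> 2. Set $u=b/385$ and $w=\mathrm{Random}(75u)\oplus_{30u}\mathrm{Random}(60u)$.
> 3. With probability $25/32$ (branch 0), return $w\oplus_{66u}\mathrm{Random}(154u)$.
> 4. Otherwise (branch 1), return $\big(w\oplus_{3u}\mathrm{Random}(7u)\big)\oplus_{525u/8}\mathrm{Random}(1155u/8)$.
>
> All coins are independent.

Every recursive argument lies in $[1,2b/5]$, so the recursion terminates. Both branches return a block of mass $b$.

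**Theorem 3.1 (Random steps).** For every $n\ge1$ there is a distribution on $(0,\infty)^n$, depending only on $n$, with the following property. For every convex $L$-smooth $f$ with a minimizer $x^*$, and every $x_0$, iteration (1) with steps drawn from this distribution satisfies
$$E[f(x_n)-f(x^*)]\le \frac{10\,L\|x_0-x^*\|^2}{n^{1.273}} .$$

For $n\ge6$, the distribution is obtained by sampling $\mathrm{Random}((n/6)^{1.273})$ until the block has at most $n$ entries, and then appending unit steps.

### 3.2 A Deterministic Adaptive Rule

Normalize $L=1$. Suppose that a block $w=(w_0,\dots,w_{N-1})$ of mass $b$ is run from $x_0$. Put $g_i=\nabla f(x_i)$ and $F_i=f(x_i)-\frac12\|g_i\|^2$. The *energy* and *slack* of this run are
$$V(w)=\sum_{i=0}^{N-1}w_i\Big[2(F_i-F_{N-1})+(2-w_i)\|g_i\|^2\Big],\qquad s(w)=V(w)-b^2\|g_{N-1}\|^2. \tag{2}$$
Both are known before the last step is taken. In the next algorithm, the last step of each block is postponed until the caller has chosen the following join.

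> **Algorithm 2.** $\mathrm{Adaptive}(b,\rho)$, for $b\ge1$ and $\rho>0$.
>
> 1. If $b<55$, run the base block and return.
> 2. Set $u=b/385$. Run $w=w^1\oplus_{30u}w^2$, where $w^1=\mathrm{Adaptive}(75u,\rho)$ and $w^2=\mathrm{Adaptive}(60u,4\rho/25)$.
> 3. Compute $\xi=s(w)-s(w^1)-\frac{25}4s(w^2)$ and
> $$M_0=3u^\gamma\big(75^\gamma+60^\gamma+154^\gamma\big),\qquad M_1=3u^\gamma\big(75^\gamma+60^\gamma+7^\gamma+(1155/8)^\gamma\big).$$
> 4. If $\xi-\rho M_0\ge-\frac{25}7\xi-\rho M_1$ (branch 0), continue as $w\oplus_{66u}\mathrm{Adaptive}(154u,4\rho/25)$.
> 5. Otherwise (branch 1), continue as $\big(w\oplus_{3u}\mathrm{Adaptive}(7u,\rho/625)\big)\oplus_{525u/8}\mathrm{Adaptive}(1155u/8,9\rho/64)$.

A *deterministic first-order rule* chooses $\alpha_k\ge0$ as an arbitrary function of $n$, $L$, a bound $R\ge\|x_0-x^*\|$, and the history $(x_j,f(x_j),\nabla f(x_j))_{j\le k}$.

**Theorem 3.2 (Adaptive steps).** There is a deterministic first-order rule, built from Algorithm 2, such that for every $n\ge1$ and every convex $L$-smooth $f$ with a minimizer satisfying $\|x_0-x^*\|\le R$,
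$$f(x_n)-f(x^*)\le\frac{10\,LR^2}{n^{1.273}} .$$

### 3.3 A Lower Bound for Deterministic Adaptive Rules

Let $v=0.7013\ldots$ solve $ve^v=\sqrt2$.

**Theorem 3.3 (Limit of adaptivity).** Fix $n\ge1$, $d\ge n+2$, $L,R>0$, and a deterministic first-order rule on $\mathbb R^d$ started at $x_0=0$. There is a convex $L$-smooth $f$ with minimum value $0$ and a minimizer of norm $R$ such that
$$\min_{0\le k\le n}f(x_k)\ge\frac{e^{-10}}4\cdot\frac{LR^2}{(n+1)^{1+v}} .$$

The minimum value is always $0$, so the theorem also covers rules that are given the optimal value.

## 4 Algorithmic Analysis

This section states the intermediate results, with $L=1$. All proofs are in Appendix B.

### 4.1 Energy and Joins

The first lemma shows that a run with nonnegative slack has error at most $\|x_0-x^*\|^2/(2b)$.

**Lemma 4.1 (Fejér inequality).** Run a block $w$ of mass $b$ and length $N$ from $x_0$. For any point $\bar x$, put $\bar y=\bar x-\nabla f(\bar x)$ and $\bar F=f(\bar x)-\frac12\|\nabla f(\bar x)\|^2$. Then
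$$V(w)+2b(F_{N-1}-\bar F)\le\|x_0-\bar y\|^2-\|x_N-\bar y\|^2. \tag{3}$$
In particular,
$$2b\,\big(f(x_N)-f(x^*)\big)+s(w)\le\|x_0-x^*\|^2. \tag{4}$$

Whenever a block is a part of a joined block, its energy and slack are computed from (2), using its own entries and the points at which its gradients are evaluated in the joined run. They do not depend on the join that follows it.

**Lemma 4.2 (Joins).** Run $w^1\oplus_aw^2$, where the two blocks have masses $A$ and $B$. Let $g$ be the last gradient of $w^1$. Let $\Delta$ be the last $F$-value of $w^1$ minus the last $F$-value of $w^2$. Then
$$V(w^1\oplus_aw^2)=V(w^1)+V(w^2)-a^2\|g\|^2+2(A+a)\Delta, \tag{5}$$
$$(B-a)\Delta\ge V(w^2)-a^2\|g\|^2. \tag{6}$$

Call the join *balanced* if $a(A+a+B)=AB$. When $A=B$, a balanced join has mass $(1+\sqrt2)A$, which is the recursion behind the silver rate.

**Proposition 4.3 (Deterministic blocks).**

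1. Every run of a base block has nonnegative slack.
2. A balanced join of total mass $S$ satisfies $s(w^1\oplus_aw^2)\ge s(w^1)+(S/B)^2s(w^2)$.

### 4.2 An Unbalanced Join with a Random Endpoint

Measure masses in units of $u$. The first join in Algorithm 1 has $A=75$ and $a=30$. It would be balanced for $B=70$, but the algorithm usually stops this part of the run at $B=60$. Stopping early saves iterations and may lose slack. The next proposition shows that whenever it loses slack, continuing to mass $70$ gains a fixed multiple of that loss.

**Proposition 4.4 (Compensation).** Let $w^1,w^2,w^3$ be any blocks of masses $75u,60u,7u$. Put
$$w=w^1\oplus_{30u}w^2,\qquad w^+=w\oplus_{3u}w^3,\qquad \xi=s(w)-s(w^1)-\tfrac{25}4s(w^2).$$
Every run of $w^+$ satisfies
$$s(w^+)\ge s(w^1)+\tfrac{25}4s(w^2)+625\,s(w^3)-\tfrac{25}7\,\xi. \tag{7}$$

Since $\frac{25}{32}\xi-\frac7{32}\cdot\frac{25}7\xi=0$, continuing with probability $7/32$ cancels $\xi$ in expectation. The iterations saved are enough to change the exponent.

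**Proposition 4.5 (Invariants).** Fix $f$, a starting point and $b\ge1$. Let $N$ and $s$ be the length and slack of the resulting run.

1. For $\mathrm{Random}(b)$, we have $E[N]\le3b^\gamma$ and $E[s]\ge0$.
2. For $\mathrm{Adaptive}(b,\rho)$, we have $s\ge\rho\,(N-3b^\gamma)$.

### 4.3 An Online Adversary

Put $\beta=1/(1+v)$ and
$$\psi(t)=\begin{cases}-t,&0\le t<2v,\\ \log(t^2/8),&t\ge2v.\end{cases}$$
The equation $ve^v=\sqrt2$ makes $\psi$ continuous.

**Proposition 4.6 (Online construction).** Let $\theta$ be a positive bounded random variable. In the setting of Theorem 3.3 with $L=R=1$, there is a convex $1$-smooth $f$ with minimum value $0$ and a minimizer of norm $1$ on which the steps $\alpha_j$ chosen by the rule satisfy
$$f(x_k)\ge E_\theta\left[\frac1{4\theta}\Big(1+\frac2\theta\Big)^{-2(k+1)}\exp\sum_{j<k}\psi(\alpha_j/\theta)\right],\qquad 0\le k\le n. \tag{8}$$

**Lemma 4.7 (Averaging over scales).** Let $\theta$ have density $\beta T^{-\beta}\theta^{\beta-1}$ on $(0,T)$. Then $E\,\psi(\alpha/\theta)\ge0$ for every $\alpha\ge0$, and $E\log(1+2/\theta)\le5T^{-\beta}$.

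## 5 Applications

### 5.1 Strongly Convex Learning Problems

For condition number $\kappa$, the guarantee of the silver schedule is $O(\kappa^{1/p_{\rm sil}}\log(1/\varepsilon))$ iterations, where $1/p_{\rm sil}>0.7864$ [1]. Restarting our methods lowers this exponent without assuming separability. The result applies, for example, to $\ell_2$-regularized logistic regression.

**Corollary 5.1 (Strong convexity).** Let $f$ be $\mu$-strongly convex and $L$-smooth. Put $\kappa=L/\mu$ and $m=\lceil(40\kappa)^\gamma\rceil$.

1. Independent repetitions of the schedule of Theorem 3.1 with horizon $m$ give $E\|x_{jm}-x^*\|^2\le2^{-j}\|x_0-x^*\|^2$.
2. Repeating the rule of Theorem 3.2 with horizon $m$, and halving $R^2$ after each repetition, gives $\|x_{jm}-x^*\|^2\le2^{-j}R^2$.

Both methods thus reach relative accuracy $\varepsilon$ in $O(\kappa^{0.7856}\log(1/\varepsilon))$ iterations.

### 5.2 Adaptive and Learned Step-Size Policies

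Theorem 3.3 places no restriction on the memory or computation used to choose a step. It applies to the rules in [11, 12, 13], to AdaGrad with a scalar step, and to any deterministic learned policy that outputs a nonnegative scalar step. None of them has a dimension-free guarantee $O(n^{-p})$ on smooth convex functions with $p\ge1.702$.

## 6 Conclusion and Outlook

We have established two facts about gradient descent without momentum.

- **The silver exponent can be exceeded.** Random steps achieve $n^{-1.273}$ in expectation, and adaptive steps achieve it deterministically.
- **Deterministic adaptivity gives only partial acceleration.** Its optimal exponent lies in $[1.273,\,1.702]$.

**Outlook.** Three questions remain open.

1. What is the exact exponent for deterministic adaptive rules? We do not claim that either bound is tight.
2. Can randomized rules, line searches or negative steps reach the exponent $2$? Theorem 3.3 does not cover them.
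3. Can the improvement be obtained without knowing the horizon, or, for the deterministic rule, without the bound $R$?

## Appendix A. Notation and Preliminaries

### A.1 Notation

Norms are Euclidean or Hilbert norms. A function is $L$-smooth if its gradient is $L$-Lipschitz.

A run of a block of length $N$ evaluates gradients at $x_0,\dots,x_{N-1}$. Its *last gradient* and *last $F$-value* are $g_{N-1}$ and $F_{N-1}$. We write $y_i=x_i-g_i$. Since the last step is $1$, the output of a block run on its own is $x_N=y_{N-1}$.

### A.2 Preliminary Results

Every convex $1$-smooth function satisfies [17, Theorem 2.1.5]
$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac12\|\nabla f(x)-\nabla f(x')\|^2\quad\text{for all }x,x'. \tag{9}$$
For any two points $x_i,x_j$, expanding the square shows that (9) is equivalent to
$$F_i\ge F_j+\langle g_j,y_i-y_j\rangle. \tag{10}$$
We also use the descent inequality $f(y_i)\le F_i$.

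### A.3 Standing Assumptions

The objective $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and has a minimizer $x^*$. Dividing $f$ by $L$ reduces every statement to $L=1$. In the lower bound, the change $f\mapsto LR^2f(\cdot/R)$ also lets us assume $R=1$.

## Appendix B. Proofs

### B.1 Proofs of Section 4 (Algorithmic Analysis)

#### B.1.1 Proof of Lemma 4.1 (Fejér inequality)

Using $x_i=y_i+g_i$ and then (10),
$$\begin{aligned}\|x_{i+1}-\bar y\|^2&=\|x_i-\bar y\|^2-2w_i\langle g_i,y_i-\bar y\rangle-w_i(2-w_i)\|g_i\|^2\\&\le\|x_i-\bar y\|^2-2w_i(F_i-\bar F)-w_i(2-w_i)\|g_i\|^2 .\end{aligned}$$
Summing over $i$ gives (3).

For (4), take $\bar x=x^*$, so that $\bar y=x^*$ and $\bar F=f(x^*)$. Then use $V(w)\ge s(w)$ and $F_{N-1}\ge f(x_N)$. ∎

#### B.1.2 Proof of Lemma 4.2 (Joins)

**The identity.** The join changes the coefficient of $\|g\|^2$ in (2) from $1$ to $(1+a)(1-a)=1-a^2$. The points of the first block now have total weight $A+a$, and the $F$-value against which they are measured is lowered by $\Delta$. The terms of the second block are unchanged. This gives (5).

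**The inequality.** Let $y$ and $y+D$ be the $y$-points of the last evaluation points of $w^1$ and $w^2$. The second block starts at $y-ag$. Apply (3) to $w^2$ twice, taking for $\bar x$ the last evaluation point of $w^1$ and then that of $w^2$:
$$V(w^2)-2B\Delta\le a^2\|g\|^2-\|D\|^2,\qquad V(w^2)\le\|ag+D\|^2 .$$
Their average is
$$V(w^2)-B\Delta\le a^2\|g\|^2+a\langle g,D\rangle .$$
By (10), $\langle g,D\rangle\le-\Delta$. Since $a\ge0$, inequality (6) follows. ∎

#### B.1.3 Proof of Proposition 4.3 (Deterministic blocks)

**Base blocks.** If $b=1$, then $V=\|g_0\|^2$ and $s=0$. Otherwise the block consists of $m$ steps of size $\alpha\in(0,1]$ and a unit step, with $b=m\alpha+1$.

For $i<m$, adding (9) in both directions gives $\alpha\langle g_i,g_i-g_{i+1}\rangle\ge\|g_i-g_{i+1}\|^2$. Hence
$$\|g_{i+1}\|^2\le\|g_i\|^2-(2/\alpha-1)\|g_i-g_{i+1}\|^2\le\|g_i\|^2 .$$
Inequality (9) also gives
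$$f(x_i)-f(x_{i+1})\ge\alpha\langle g_{i+1},g_i\rangle+\tfrac12\|g_i-g_{i+1}\|^2\ge\tfrac\alpha2\big(\|g_i\|^2+\|g_{i+1}\|^2\big)\ge\alpha\|g_m\|^2 .$$
Therefore
$$\begin{aligned}V&=\|g_m\|^2+\alpha\sum_{i<m}\Big[2\big(f(x_i)-f(x_m)\big)+\|g_m\|^2+(1-\alpha)\|g_i\|^2\Big]\\&\ge\Big(1+\alpha\sum_{i<m}\big[2(m-i)\alpha+2-\alpha\big]\Big)\|g_m\|^2=(m\alpha+1)^2\|g_m\|^2 .\end{aligned}$$

**Balanced joins.** We have $a=AB/S<B$ and
$$(S+B)(B-a)=B(S-A-a)+B^2=2B^2 .$$
Consequently
$$1+\frac{2(A+a)}{B-a}=1+\frac{(S-B)(S+B)}{B^2}=\frac{S^2}{B^2}.$$
Substituting (6) into (5) gives
$$V(w^1\oplus_aw^2)\ge V(w^1)+\frac{S^2}{B^2}\big(V(w^2)-a^2\|g\|^2\big)=s(w^1)+\frac{S^2}{B^2}V(w^2).$$
Subtracting $S^2$ times the squared norm of the last gradient proves the claim. ∎

#### B.1.4 Proof of Proposition 4.4 (Compensation)

Write $V_j=V(w^j)$ and $s_j=s(w^j)$. Let $G,H,K$ be $u^2$ times the squared norms of the last gradients of $w^1,w^2,w^3$. Thus
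$$s_1=V_1-5625G,\qquad s_2=V_2-3600H,\qquad s_3=V_3-49K .$$
Let $D$ be $u$ times the decrease in the last $F$-value from $w^1$ to $w^2$. Define $D'$ in the same way from $w^2$ to $w^3$.

**Energy identities.** By (5),
$$V(w)=V_1+V_2-900G+210D, \tag{11}$$
$$V(w^+)=V(w)+V_3-9H+336D', \tag{12}$$
$$V(w^2\oplus_{3u}w^3)=V_2+V_3-9H+126D'. \tag{13}$$

**Two applications of the join inequality.** Applying (6) to $w^2\oplus_{3u}w^3$ gives
$$4D'\ge V_3-9H. \tag{14}$$
We can also write $w^+=w^1\oplus_{30u}(w^2\oplus_{3u}w^3)$, where the second block has mass $70u$. For this decomposition, (6) and (13) give
$$40(D+D')\ge V_2+V_3-9H+126D'-900G .$$
Move $40D'$ to the right and bound the remaining $86D'$ by (14):
$$40D\ge V_2-900G+\tfrac{45}2(V_3-9H). \tag{15}$$

**The slack at the early endpoint.** Put $Z=49H-V_3$. Substituting (15) into (11) gives
$$V(w)\ge V_1-5625G+\tfrac{25}4V_2+\tfrac{945}8(V_3-9H).$$
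Subtract $165^2H$, and use $165^2=\frac{25}4\cdot3600+\frac{945}8\cdot40$. The result is $s(w)\ge s_1+\frac{25}4s_2-\frac{945}8Z$, that is,
$$Z\ge-\tfrac8{945}\,\xi. \tag{16}$$

**The slack at the late endpoint.** By (12) and (14), $V(w^+)\ge V(w)+85(V_3-9H)$. Also $175^2K=625(V_3-s_3)$. Hence
$$\begin{aligned}s(w^+)&\ge s(w)+27225H+85(V_3-9H)-625(V_3-s_3)\\&=s(w)+625s_3+540Z\\&\ge s(w)+625s_3-\tfrac{32}7\xi,\end{aligned}$$
where the last line uses (16). Substituting $s(w)=s_1+\frac{25}4s_2+\xi$ proves (7). ∎

#### B.1.5 Proof of Proposition 4.5 (Invariants)

We use induction on the maximal recursion depth. For fixed $b$, Algorithm 1 has finitely many outcomes, so all expectations are finite sums.

**Base case.** For $1\le b<55$, Proposition 4.3 gives $s\ge0$. Moreover,
$$N/b^\gamma\le b^{1-\gamma}+b^{-\gamma}\le3 .$$
Indeed, the middle expression is convex in $\log b$, equals $2$ at $b=1$, and is less than $2.5$ at $b=55$. Both assertions follow.

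**The cost inequality.** For $b\ge55$, we claim that the numbers $M_0,M_1$ of Algorithm 2 satisfy
$$\tfrac{25}{32}M_0+\tfrac7{32}M_1\le3b^\gamma. \tag{17}$$
The left side divided by $3b^\gamma$ is the weighted sum of the following five powers.

| $r$ | $15/77$ | $12/77$ | $2/5$ | $1/55$ | $3/8$ |
|---|---|---|---|---|---|
| weight | $1$ | $1$ | $25/32$ | $7/32$ | $7/32$ |
| upper bound on $r^\gamma$ | $0.27667$ | $0.23219$ | $0.48687$ | $0.04295$ | $0.46280$ |

The sum is less than $0.99987$, which proves (17).

**Pathwise slack bounds.** Let $w^4$ be the final recursive block, and let $s_j=s(w^j)$. The final join is balanced on both branches, because
$$66\cdot385=165\cdot154,\qquad \tfrac{525}8\cdot385=175\cdot\tfrac{1155}8 .$$
The corresponding factors $(S/B)^2$ are $25/4$ and $64/9$. Propositions 4.3 and 4.4 therefore give
$$s\ge\begin{cases}s_1+\frac{25}4s_2+\frac{25}4s_4+\xi&\text{on branch 0},\\[3pt] s_1+\frac{25}4s_2+625s_3+\frac{64}9s_4-\frac{25}7\xi&\text{on branch 1}.\end{cases} \tag{18}$$

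**The random schedule.** Lengths add under joins. By induction and (17), $E[N]\le3b^\gamma$.

Each recursive call uses fresh coins. By induction, its slack has nonnegative expectation conditionally on everything that precedes the call. The quantity $\xi$ is determined by the runs of $w^1$ and $w^2$, so it is independent of the branch. Taking expectations in (18) gives
$$E[s]\ge\Big(\tfrac{25}{32}-\tfrac7{32}\cdot\tfrac{25}7\Big)E[\xi]=0 .$$

**The adaptive rule.** The second argument of each recursive call is $\rho$ divided by that call's coefficient in (18). Put $\xi_0=\xi$ and $\xi_1=-25\xi/7$. On the chosen branch $J$, induction gives
$$s\ge\rho N+\xi_J-\rho M_J .$$
The algorithm chooses the branch maximizing $\xi_J-\rho M_J$. This maximum is at least the average with weights $25/32$ and $7/32$, which is at least $-3\rho b^\gamma$ by (17). ∎

#### B.1.6 Proof of Proposition 4.6 (Online construction)

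We construct the objective on a Hilbert space, responding to the steps as they arrive. We then transfer it to $\mathbb R^d$.

**The space.** Let $\Omega$ be a probability space carrying $\theta$ and variables $\tau_1,\dots,\tau_{n+1}$. Conditionally on $\theta$, these are independent with density
$$\frac{(t+2)^2e^{-t/\theta}}{\theta\,C_\theta}\quad(t>0),\qquad C_\theta=2\theta^2+4\theta+4\le2(\theta+2)^2. \tag{19}$$
Let $\mathcal H=L^2(\Omega;\mathbb R^{n+2})$. The initial point $z^0$ is the constant function $e_1$, which has norm $1$.

**The functions.** For $\delta>0$, let
$$\varphi_\delta(r)=\max_{0\le t\le\delta}(tr-2t^2).$$
This function is nonnegative, convex and $\frac14$-smooth. It vanishes for $r\le0$, its derivative is nonnegative, and its derivative equals $\delta$ for $r\ge4\delta$.

For each $\omega\in\Omega$ we maintain a chain
$$\Phi_\omega(z)=\sum_{j=1}^{i}\varphi_{\delta_j}(z_j-z_{j+1}-\ell_j),\qquad \ell_j\ge0,$$
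whose length $i\le n+1$ and parameters depend measurably on $\omega$. We call its terms *links*. Since $\sum_j(z_j-z_{j+1})^2\le4\|z\|^2$, the chain is convex and $1$-smooth. It is nonnegative and vanishes at $0$.

The same properties hold for $\Phi(z)=E\,\Phi_\omega(z(\omega))$ on $\mathcal H$, whose gradient is computed pointwise in $\omega$. The iterates are $z^{k+1}=z^k-\alpha_k\nabla\Phi(z^k)$. The steps $\alpha_k$ are scalars and do not depend on $\omega$.

**The invariant.** Each $\omega$ is either *live* or *retired*. A retired chain receives no further links. A live chain with $i$ links carries a timer $\tau\ge0$, and at time $k$ it satisfies:

- coordinates with index at least $i+2$ have been zero at all times up to $k$;
- coordinate $i+1$ has been nondecreasing from $0$ up to time $k$;
- the last residual $r=z_i^k-z_{i+1}^k-\ell_i$ is at least $2\delta_i(\tau+2)$.

Initially every chain is live, with
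$$i=1,\qquad \ell_1=0,\qquad \tau=\tau_1,\qquad \delta_1=\frac1{2(\tau_1+2)} .$$

**The response to a step $\alpha=\alpha_k$.** On a live chain, $r\ge4\delta_i$, so the last link has derivative $\delta_i$. Coordinate $i+1$ increases by exactly $\alpha\delta_i$. Coordinate $i$ decreases by at most $\alpha\delta_i$, since the preceding link can only push it upward. Thus $r$ decreases by at most $2\alpha\delta_i$.

*If $\alpha<2v\theta$*, replace $\tau$ by $\tau-\alpha$ when this is nonnegative, and retire the chain otherwise.

*If $\alpha\ge2v\theta$*, add a link with
$$\ell_{i+1}=z^k_{i+1},\qquad \delta_{i+1}=\frac{\alpha\delta_i}{2(\tau_{i+1}+2)},$$
and reset the timer to $\tau_{i+1}$. The new residual is nonpositive at $z^0,\dots,z^k$, so all earlier values and gradients are unchanged. At $z^{k+1}$ it equals $\alpha\delta_i=2\delta_{i+1}(\tau_{i+1}+2)$.

In both cases the invariant is preserved.

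**The distribution of the timer.** Write $\delta$ for the parameter of the last link. We claim that at time $k$,
$$E\big[\delta^2\,\mathbf 1\{\text{live},\ \tau>t\}\ \big|\ \theta\big]=A_k(\theta)\,e^{-t/\theta}\qquad(t\ge0) \tag{20}$$
for some $A_k(\theta)>0$. By (19), this holds initially with $A_0=1/(4C_\theta)$.

A step with $\alpha_k<2v\theta$ shifts the timer, so (20) persists with $A_{k+1}=A_ke^{-\alpha_k/\theta}$.

Now suppose $\alpha_k\ge2v\theta$. Given $\theta$, all live chains have the same number $i$ of links, and their current state is independent of $\tau_{i+1}$. Hence (19) gives (20) with $A_{k+1}=A_k\alpha_k^2/(4C_\theta)$.

Since $4C_\theta\le8\theta^2(1+2/\theta)^2$, these recursions imply
$$A_k(\theta)\ge\frac1{8\theta^2}\Big(1+\frac2\theta\Big)^{-2(k+1)}\exp\sum_{j<k}\psi(\alpha_j/\theta). \tag{21}$$

**The objective value.** On a live chain, $\varphi_\delta(r)\ge\delta r-2\delta^2\ge2\delta^2\tau$. Integrating (20) over $t$ gives
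$$\Phi(z^k)\ge E[2\theta A_k(\theta)].$$
With (21), this is the bound (8) for $\Phi$.

**Transfer to $\mathbb R^d$.** During the construction, maintain a linear isometry $U$ from the span of the gradients seen so far into $\mathbb R^d$, extending it as each gradient arrives. At time $k$, give the rule the point $x_k=U(z^k-z^0)$, the value $\Phi(z^k)$, and the gradient $U\nabla\Phi(z^k)$. Use its answer as $\alpha_k$.

At the end, extend $U$ to
$$\mathcal S=\operatorname{span}\{z^0,\nabla\Phi(z^0),\dots,\nabla\Phi(z^n)\},$$
which has dimension at most $n+2\le d$. Let $U^*:\mathbb R^d\to\mathcal S$ be the adjoint, and define $f(x)=\Phi(z^0+U^*x)$ using the final $\Phi$.

This function is convex and $1$-smooth, and it agrees with every value and gradient given to the rule. It attains its minimum $0$ at $-Uz^0$, which has norm $1$. Because the rule is deterministic, its run on the fixed function $f$ is the run just constructed. ∎

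#### B.1.7 Proof of Lemma 4.7 (Averaging over scales)

Integration by parts gives
$$\int_0^\infty\psi(t)\,t^{-1-\beta}dt=\frac1\beta\int_0^\infty\psi'(t)\,t^{-\beta}dt=\frac{2(2v)^{-\beta}}{\beta}\Big(\frac1\beta-\frac v{1-\beta}\Big)=0,$$
because $1-\beta=v\beta$.

The function $\psi$ is negative on $(0,\sqrt8)$ and positive on $(\sqrt8,\infty)$. Every tail of this integral is therefore nonnegative. For $\alpha>0$,
$$E\,\psi(\alpha/\theta)=\beta(\alpha/T)^\beta\int_{\alpha/T}^\infty\psi(t)\,t^{-1-\beta}dt\ge0 .$$
The case $\alpha=0$ is immediate.

Finally, $\beta=0.5877\ldots$, so
$$E\log(1+2/\theta)\le\beta T^{-\beta}\int_0^\infty\log(1+2/\theta)\,\theta^{\beta-1}d\theta=\frac{2^\beta\pi}{\sin\pi\beta}\,T^{-\beta}\le5T^{-\beta}. \qquad ∎$$

### B.2 Proofs of Section 3 (Main Results)

#### B.2.1 Proof of Theorem 3.1 (Random steps)

Put $R=\|x_0-x^*\|$. For $n<6$, use $n$ unit steps. Proposition 4.3 and (4) give error at most $R^2/(2n)\le10R^2n^{-1.273}$.

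For $n\ge6$, take $b=(n/6)^{1.273}$. Proposition 4.5 and (4) give
$$E[N]\le n/2,\qquad E[f(x_N)-f(x^*)]\le R^2/(2b).$$
By Markov's inequality, $P(N\le n)\ge1/2$. The error is nonnegative, so
$$E\big[f(x_N)-f(x^*)\mid N\le n\big]\le R^2/b\le10R^2n^{-1.273},$$
where we used $6^{1.273}<10$.

The event $\{N\le n\}$ depends only on the coins, so the conditioned schedule is independent of $f$. Appending unit steps does not increase $f$. ∎

#### B.2.2 Proof of Theorem 3.2 (Adaptive steps)

The case $R=0$ is trivial, and for $n<6$ we use unit steps as above. Otherwise run $\mathrm{Adaptive}(b,\rho)$ with
$$b=(n/6)^{1.273},\qquad \rho=2R^2/n .$$
Since $3b^\gamma=n/2$, Proposition 4.5 gives $s\ge2R^2N/n-R^2$. By (4),
$$2b\,\big(f(x_N)-f(x^*)\big)+\frac{2R^2N}{n}\le2R^2 .$$
Both terms on the left are nonnegative. Hence $N\le n$ and $f(x_N)-f(x^*)\le R^2/b\le10R^2n^{-1.273}$. Complete the run with unit steps. ∎

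#### B.2.3 Proof of Theorem 3.3 (Limit of adaptivity)

Apply Proposition 4.6 with the distribution of Lemma 4.7 and $T=(n+1)^{1/\beta}=(n+1)^{1+v}$. Since $\theta\le T$, Jensen's inequality gives, for every $k\le n$,
$$f(x_k)\ge\frac1{4T}\exp\Big(\sum_{j<k}E\,\psi(\alpha_j/\theta)-2(k+1)\,E\log(1+2/\theta)\Big)\ge\frac{e^{-10}}{4T}. \qquad ∎$$

### B.3 Proofs of Section 5 (Applications)

#### B.3.1 Proof of Corollary 5.1 (Strong convexity)

Strong convexity gives $\|x-x^*\|^2\le\frac2\mu\big(f(x)-f(x^*)\big)$. By Theorem 3.1, applied conditionally on the starting point, each repetition multiplies the expected squared distance by at most $20\kappa m^{-1.273}\le1/2$.

By Theorem 3.2, each deterministic repetition likewise turns a valid bound $R^2$ on the squared distance into the valid bound $R^2/2$. Both statements follow by induction. ∎
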